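# Limits of LTI State Feedback Under Persistent Multiplicative Attacks: Time Ratio, Controller Order, and Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear plant whose control input is intermittently multiplied by adversarial matrices of norm at most $\bar L$. We ask what fraction of attacked time the best linear time-invariant state feedback of a given order can tolerate, if it must do so for every finite burst allowance. Our constructions apply to all controllable plants. Our converse results apply to plants with real nonnegative eigenvalues, such as integrator chains. For such a plant with $n$ states and one input, under any average dwell-time constraint, the supremal fraction for static gains is exactly $1-(\bar L/(1+\bar L))^{1/n}$. For $\bar L\ge1$ and controllers with $q$ states, it is $q/(n+q)$ up to an error $O\big((1+\ln\bar L)\,n^{1/3}/(n+q)\big)$, and the exponent $1/3$ cannot be lowered in general. For $\bar L\geq 1$ and no dwell-time constraint, it is of order $1/(n\bar L)$ however large $q$ is. Under a dwell-time constraint we also obtain bounds for several inputs.

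## 1. Introduction

This paper asks how much persistent tampering with its control signal a linear feedback loop can be designed to withstand. The question arises from the architecture of Galarza-Jimenez, Bianchin, Poveda and Dall'Anese [1]. There, an inner loop stabilizes a Linear Time Invariant (LTI) plant, and a slow gradient flow steers its equilibrium. An attacker multiplies the control signals by switching matrices, subject to bounds on the switching rate and on the fraction of attacked time. The model covers jamming, attenuation, amplification and sign reversal.

For a given inner gain, [1, Prop. 3] certifies stability when these two bounds are small enough. It does not say how far a better inner controller could go. Raising the gain is no obvious remedy, because the attacker turns the same gain against the plant. We show that there is a limit, and that for large systems it has a simple form. For plants with real nonnegative spectrum, under a dwell-time constraint, *the tolerable fraction of time is asymptotically the fraction of the closed-loop states that belong to the controller*.

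**Related Works.** Sufficient conditions based on average dwell time and on the activation time of unstable modes go back to [2, 3]. Cheng et al. [4] used high gain to dominate switching transients, and we use this idea too. For denial of service, De Persis and Tesi [5] gave frequency and duration conditions, and Feng and Tesi [6] designed maximally robust predictor-based controllers. A jammer, however, cannot reverse the feedback.

The closest converse result we know is due to Chitour and Sigalotti [7]. For planar systems whose input is multiplied by a persistently exciting signal in $[0,1]$, they showed that static gains cannot achieve arbitrary decay rates when the excitation ratio is small. For a constant unknown gain, optimal margins were found by conformal mapping and interpolation in [8, 9]. We borrow their view of robustness as a set of values that the sensitivity function must omit. Recent work on gain manipulation [10] bounds the impact of attacks on a given loop.

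Our construction relies on the Taylor coefficients of powers of a Blaschke factor. Their cutoff, and its transition window with exponent $1/3$, are known for a fixed factor [11, 12]. We prove the uniform tail estimate that we need. We are not aware of earlier work that determines the optimal time ratio for this attack model or its dependence on the controller order.

**Contributions.** We make three contributions. The lower bounds hold for every controllable plant, and the upper bounds require a real nonnegative spectrum.

i) Under a dwell-time constraint, we bound the optimal ratio for static gains. The bounds coincide when the controllability indices are equal, and in particular for one input.

ii) Under a dwell-time constraint and for $\bar L\ge1$, we prove the law $q/(n+q)$ with explicit error bounds whose exponent is optimal.

iii) For one input and $\bar L\ge1$, we show that without a dwell-time constraint, controller states improve the ratio by at most an absolute constant factor.

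**Organization.** Section 2 collects notation and standard facts, and Section 3 formulates the problem. Section 4 states the results, which are proved in Section 5. Section 6 evaluates them on examples, and Section 7 concludes.

## 2. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Eigenvalues are counted with multiplicity. The spectral abscissa of a matrix is the largest real part of its eigenvalues. We use three standard facts.

**(F1) Strict bounded real lemma** [13]. If $A$ is Hurwitz and $\|C(sI-A)^{-1}B\|<1$ for $\operatorname{Re}s\ge0$, then some $P\succ0$ satisfies $A^\top P+PA+PBB^\top P+C^\top C\prec0$.

**(F2) Controller form** [14]. Let $(F,N)$ be controllable, with $N\in\mathbb R^{n\times m}$ of rank $m$ and controllability indices $\nu_1\ge\dots\ge\nu_m\ge1$, so that $\sum\nu_i=n$. In suitable coordinates, $\dot x=Fx+Nv$ reads
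$$\dot x_{i,j}=x_{i,j+1}\quad(1\le j<\nu_i),\qquad(\dot x_{i,\nu_i})_{i=1}^m=\Phi x+\Gamma v,\tag{1}$$
with $\Gamma$ invertible.

**(F3) Omitted rays.** If $\phi$ is analytic on $\operatorname{Re}s>\delta$ and omits $(-\infty,0]$, then for $s,s_0$ in this half-plane,
$$|\phi(s)|\le|\phi(s_0)|\left(2+\frac{|s-s_0|^2}{(\operatorname{Re}s-\delta)(\operatorname{Re}s_0-\delta)}\right)^2.$$
Indeed, $\sqrt\phi$ has positive real part. The Schwarz–Pick lemma gives $|\phi(s)/\phi(s_0)|^{1/2}\le e^{\varrho}$, where $\varrho$ is the hyperbolic distance between $s$ and $s_0$. The bracket equals $2\cosh\varrho\ge e^\varrho$.

## 3. Problem Formulation

### 3.1. Nominal Model of the Plant and the Controller

The plant of [1] is $\dot x=Fx+Nv+Bu+Ew$. Here $x\in\mathbb R^n$ is the state, $v\in\mathbb R^m$ is the inner-loop input, $u$ is the outer-loop input, and $w$ is exogenous. Except in Corollary 1 we study the inner loop, and we set $u=0$ and $w=0$.

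**Assumption 1.** The pair $(F,N)$ is controllable and $\operatorname{rank}N=m$.

This assumption holds throughout. The next one is used only for upper bounds.

**Assumption 2.** All eigenvalues of $F$ are real and nonnegative.

Some such hypothesis is necessary, since zero feedback tolerates every attack when $F$ is Hurwitz.

A *controller of order* $q\ge0$ is a real LTI system
$$\dot\xi=A_c\xi+B_cx,\qquad v_c=Kx+C_c\xi,\qquad\xi\in\mathbb R^q.$$
Nominally $v=v_c$. Output feedback is a special case, so our upper bounds cover it as well.

### 3.2. Attack Model

Under attack, the plant receives $v=L(t)v_c$. The controller is not told the value of $L(t)$. With $z=(x,\xi)$, the closed loop is
$$\dot z=A(L(t))z,\qquad A(L):=\mathcal F+\mathcal NL\mathcal K,\tag{2}$$
where
$$\mathcal F=\begin{bmatrix}F&0\\B_c&A_c\end{bmatrix},\qquad\mathcal N=\begin{bmatrix}N\\0\end{bmatrix},\qquad\mathcal K=\begin{bmatrix}K&C_c\end{bmatrix}.$$
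The signal $L(\cdot)$ is piecewise constant with values in $\{I\}\cup\mathcal L$. The set $\mathcal L$ is finite and consists of real matrices of norm at most $\bar L$, where $\bar L>0$. Unlike [1], we do not require each attack mode to be unstable or invertible.

### 3.3. Admissible Persistent Attacks

Let $n_{\rm sw}(t_1,t_2)$ be the number of switches in $[t_1,t_2)$, and let $T(t_1,t_2)$ be the time in this interval during which $L\neq I$. Following [1, Def. 5], an attack is *admissible* if, for all $0\le t_1<t_2$,
$$n_{\rm sw}(t_1,t_2)\le\kappa_1(t_2-t_1)+N_0,\qquad T(t_1,t_2)\le\kappa(t_2-t_1)+T_0.\tag{3}$$
Here $\kappa\in(0,1)$ is the time ratio and $\kappa_1\in(0,\infty]$ is the switching rate. The value $\kappa_1=\infty$ means that the first inequality is dropped.

### 3.4. Control Objective

**Definition 1.** A controller *tolerates* $(\kappa_1,\kappa)$ if, for every $\mathcal L$, $N_0$ and $T_0$, there are $c,\lambda>0$ such that $\|z(t)\|\le ce^{-\lambda t}\|z(0)\|$ for all solutions of (2) under all admissible attacks.

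The controller may thus depend on $\bar L$, $\kappa_1$ and $\kappa$, but not on the burst allowances $N_0$ and $T_0$. The stability condition of [1, Prop. 3] is likewise independent of these allowances.

**Problem 1.** Determine $\kappa_q^\star(\kappa_1)$, the supremum of the ratios $\kappa$ such that some controller of order at most $q$ tolerates $(\kappa_1,\kappa)$.

## 4. Main Results

### 4.1. Static Feedback

**Theorem 1.** *Let $\bar L>0$ and $\kappa_1<\infty$. Then*
$$1-\Big(\frac{\bar L}{1+\bar L}\Big)^{1/\nu_1}\le\kappa_0^\star(\kappa_1)\le1-\Big(\frac{\bar L}{1+\bar L}\Big)^{m/n},$$
*where the upper bound requires Assumption 2. The bounds coincide if $n=m\nu_1$, and in particular if $m=1$.*

### 4.2. Dynamic Feedback

The next theorem is our main result.

**Theorem 2.** *Let $\bar L\ge1$, $\kappa_1<\infty$, $q\geq 0$, and $R:=m^{2/3}(m+\min\{n,q\})^{1/3}$. Then*
$$\frac{q-(4+\ln\bar L)R}{n+q}\le\kappa_q^\star(\kappa_1)\le\frac{q+9R}{n+q},$$
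*where the upper bound requires Assumption 2.*

The leading term $q/(n+q)$ does not depend on the attack strength, the switching rate, or the controllability indices. In particular, every ratio below one can be tolerated by a controller of high enough order.

For $m=1$ and $q=n$, Theorem 2 gives $\kappa_n^\star=\frac12+O(n^{-2/3})$ under Assumption 2. This order is attained, and the constant in the lower bound must grow with $\bar L$.

**Proposition 1.** *Let the plant be a chain of $n$ integrators with $m=1$. For every $D>0$ there is $n_0$ such that $\kappa_n^\star(\kappa_1)\le\frac12-Dn^{-2/3}$ for all $n\ge n_0$, all $\bar L\ge n_0$ and all $\kappa_1$.*

### 4.3. Attacks Without Dwell Time

No finite value of $\kappa_1$ affects the bounds above. Removing the constraint changes the answer.

**Theorem 3.** *Let $m=1$ and $\bar L\ge1$. For every $q\ge0$,*
$$\frac1{(1+2\bar L)n}\le\kappa_q^\star(\infty)\le\frac{16}{(1+\bar L)n},$$
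*where the upper bound requires Assumption 2.*

### 4.4. Closing the Optimization Loop

As in [1, Assumption 7], suppose that all modes share the nominal equilibrium $\bar z=(\bar x,\bar\xi)=-A(I)^{-1}(Bu+Ew,0)$. Write the steady-state output as $C\bar x=Gu+Hw$, and let $f(u,w)=f_u(u)+f_y(Gu+Hw)$. The interconnection with the gradient flow is
$$\dot z=A(L(t))(z-\bar z),\qquad\dot u=-\varepsilon\big(\nabla f_u(u)+G^\top\nabla f_y(Cx)\big).\tag{4}$$

**Corollary 1.** *Let the inner controller tolerate $(\kappa_1,\kappa)$. Suppose that $w(\cdot)$ is $C^1$ and that $\nabla f_u,\nabla f_y$ are globally Lipschitz. Suppose also that $f(\cdot,w)$ has a unique minimizer $u_w^*$, which is $C^1$ in $w$, and that $\frac12\|\nabla_uf\|^2\ge\mu(f-f(u_w^*,w))$ for some $\mu>0$. Then, for every $\mathcal L,N_0,T_0$ and all sufficiently small $\varepsilon>0$, the error $(z-\bar z,\,u-u_w^*)$ of (4) is exponentially input-to-state stable with respect to $\dot w$, uniformly over admissible attacks.*

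**Remark 1.** The controllers constructed below have high gain. Their overshoot bound grows exponentially with the product of the gain and $T_0$. Our results concern stability thresholds and do not optimize transients.

## 5. Analysis

The proofs have three steps.

1. We show that tolerance confines the eigenvalues of every attack mode to a half-plane.
2. We obtain upper bounds from the modulus, the phase, and the zeros of the return difference or its inverse.
3. We obtain lower bounds by designing a loop for integrator chains and transferring it to the plant by scaling.

Throughout, $b:=1-\kappa$, and $\Lambda(s):=\mathcal K(sI-\mathcal F)^{-1}\mathcal N$ is the loop transfer matrix.

### 5.1. Spectral Consequences of Tolerance

Let Assumption 2 hold, and fix a controller that tolerates $(\kappa_1,\kappa)$. Then $A(I)$ is Hurwitz. Let $(\mathcal F_0,\mathcal N_0,\mathcal K_0)$ be the controllable and observable part of $(\mathcal F,\mathcal N,\mathcal K)$.

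The Kalman decomposition makes all the matrices $A(L)$ block triangular at once. One diagonal block is $A_0(L):=\mathcal F_0+\mathcal N_0L\mathcal K_0$. The others do not depend on $L$, and hence are Hurwitz. Therefore all $n$ eigenvalues of $F$ are eigenvalues of $\mathcal F_0$. The system $\dot z=A_0(L(t))z$ inherits the stability of (2).

Let $a(L)$ be the spectral abscissa of $A_0(L)$. Let $\lambda_j$ and $p_j$ be the eigenvalues of $\mathcal F_0$ and $A_0(I)$, respectively. There are at most $n+q$ of each, and
$$\det(I-L\Lambda(s))=\frac{\det(sI-A_0(L))}{\det(sI-\mathcal F_0)},\qquad\det(I-\Lambda(s))=\prod_j\frac{s-p_j}{s-\lambda_j}.\tag{5}$$

**Lemma 1.** *(a) If $\|L\|\le\bar L$, then $(1-\kappa)a(I)+\kappa a(L)\le0$.*

*(b) Let $\kappa_1=\infty$ and $L_\theta:=(1-\theta(1+\bar L))I$. If $p,\theta_1,\theta_2\in[0,1]$ and $p\theta_1+(1-p)\theta_2<\kappa$, then $p\,a(L_{\theta_1})+(1-p)a(L_{\theta_2})\le0$.*

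*Proof.* We use the standard connecting argument for irreducible matrix families (cf. [15]). Let $\mathcal L$ contain $0$ and all matrices $\bar Le_ie_j^\top$, where $e_i$ are the coordinate vectors. Consider a nonzero subspace invariant under the corresponding matrices $A_0(\cdot)$. It is $\mathcal F_0$-invariant, so by observability it is not contained in $\ker\mathcal K_0$. It therefore contains the range of $\mathcal N_0$. By controllability it is the whole space.

Call the transition matrix of a finite-duration signal with these values a *connector*. For $z\ne0$, the vectors $Wz$ with $W$ a connector span an invariant subspace, hence the whole space. So for every nonzero square matrix $X$, some connector has $XWz\ne0$. By compactness of the unit spheres, there are $c>0$ and a finite set $\mathcal P$ of connectors such that
$$\max_{W\in\mathcal P}\|XWz\|\ge c\|X\|\|z\|\quad\text{for all }X,z.\tag{6}$$
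Let $t_0$ bound the durations of these connectors.

Suppose that (a) fails. Then $\gamma:=(1-\theta)a(I)+\theta a(L)>0$ for some $\theta\in(0,\kappa)$. Add $L$ to $\mathcal L$ and fix a nonzero initial state. Build a signal from cycles of four pieces: a connector, the value $I$ for time $(1-\theta)h$, a connector, and the value $L$ for time $\theta h$. Choose each connector by (6), with $X$ the transition matrix of the next piece. Since $\|e^{tA_0(L)}\|\ge e^{ta(L)}$, each cycle multiplies $\|z\|$ by at least $c^2e^{\gamma h}$.

For large $h$ this factor exceeds $2$. Moreover, each cycle lasts at least $h$, has attack time at most $\theta h+2t_0\le\kappa h$, and has at most $\kappa_1h$ switches. Every interval consists of full cycles and at most two partial ones, so (3) holds for some $N_0,T_0$. This contradicts tolerance.

For (b), note that $A_0(L_\theta)=(1-\theta)A_0(I)+\theta A_0(-\bar LI)$. By the Lie product formula, $e^{tA_0(L_\theta)}$ is a limit of transition matrices of $\{I,-\bar LI\}$-valued signals with duration $t$ and attack time $\theta t$. Repeat the construction with such approximations of $e^{phA_0(L_{\theta_1})}$ and $e^{(1-p)hA_0(L_{\theta_2})}$, each having at least half the norm of its limit. ∎

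Set $\alpha:=-a(I)>0$ and $\beta:=\alpha b/\kappa$. Lemma 1(a) says that
$$a(L)\le\beta\quad\text{whenever }\|L\|\le\bar L,\qquad\text{where }\ \frac\beta{\alpha+\beta}=b.\tag{7}$$
Taking $L=0$ shows that $\operatorname{Re}\lambda_j\le\beta$. By (5), on $\operatorname{Re}s>\beta$ the matrix $\Lambda(s)$ is analytic, and $I-L\Lambda(s)$ is invertible whenever $\|L\|\le\bar L$.

### 5.2. Upper Bounds Under a Dwell-Time Constraint

**Upper bound in Theorem 1.** Let $s>\beta$ be real. If $\|\Lambda(s)\|\ge1/\bar L$, a real rank-one $L$ formed from the leading singular vectors has norm at most $\bar L$ and makes $I-L\Lambda(s)$ singular. Hence $\|\Lambda(s)\|<1/\bar L$.

Since $q=0$, the $\lambda_j$ are exactly the $n$ eigenvalues of $F$, and they lie in $[0,\beta]$. By (5),
$$\Big(\frac{s+\alpha}s\Big)^n\le|\det(I-\Lambda(s))|\le\Big(1+\frac1{\bar L}\Big)^m.$$
Letting $s\downarrow\beta$ gives $b^{-n}\le(1+1/\bar L)^m$, which is the claim. ∎

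**Upper bound in Theorem 2.** Let $d=n+q$. Apply (7) to $L=lI$ with $0<l\le1$. It follows that $I-\Lambda(s)$ has no eigenvalue in $(-\infty,0]$ when $\operatorname{Re}s>\beta$. The trace of its principal logarithm is then a continuous logarithm of $\det(I-\Lambda(s))$, with imaginary part in $(-m\pi,m\pi)$.

Let $\beta'>\beta$ and $\omega>0$, and move $s$ vertically from $\beta'-i\omega$ to $\beta'+i\omega$. Each $\arg(s-\lambda_j)$ increases. For the $n$ eigenvalues of $F$, the increase is at least $2\arctan(\omega/\beta')$. Each $\arg(s-p_j)$ increases by at most $2\arctan(\omega/(\alpha+\beta'))$. Using (5), letting $\beta'\downarrow\beta$ and putting $\omega=\beta y$, we obtain
$$n\arctan y-d\arctan(by)\le m\pi\qquad\text{for all }y>0.\tag{8}$$

Let $\Delta:=d\kappa-q=n-db$. We must show that $\Delta\le9R$, so assume $\Delta>0$. Since $1-b^2\le2\kappa$,
$$\frac{\arctan(by)}b-\arctan y=\int_0^y\frac{(1-b^2)t^2\,dt}{(1+t^2)(1+b^2t^2)}\le\frac23\kappa y^3.$$
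Thus (8) gives $\Delta\arctan y\le m\pi+\frac23db\kappa y^3$.

Put $M=m+\min\{n,q\}$. Then $db\kappa\le\min\{n,q+\Delta\}\le M+\Delta$. Using $\arctan y\ge y-y^3/3$, we find
$$\Delta(y-y^3)\le m\pi+\tfrac23My^3.$$
Take $y=\frac12(m/M)^{1/3}=m/(2R)\le\frac12$. This yields $\Delta\le\frac83(\pi+\frac1{12})R<9R$. ∎

**Proof of Proposition 1.** Suppose that the claim fails. Then there is a sequence with $n\to\infty$ and $\bar L\to\infty$ along which controllers of order at most $n$ tolerate the ratio $\kappa=\frac12-Dn^{-2/3}$. Rescale the variable $s$ so that $\beta=1$, and put $h=n^{-1/3}$ and $s_0=1+h$.

By (7), $\bar L\Lambda$ omits all real values of modulus at least one on $\operatorname{Re}s>1$. So $1+\bar L\Lambda$ omits $(-\infty,0]$, and its value at $s_0$ lies in $(0,2)$. By (F3), it is bounded by an absolute constant on $|s-s_0|\le h/2$. Hence $\Lambda\to0$ uniformly on these disks. By Cauchy's estimates, $h^k(\log(1-\Lambda))^{(k)}(s_0)\to0$ for each $k\ge1$.

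Remove from the list $(\lambda_j)$ the $n$ zeros contributed by the plant. For the remaining entries let $t_j=h/(s_0-\lambda_j)$. By (5),
$$\Sigma_k:=\sum_jt_j^k=\sum_j\Big(\frac h{s_0-p_j}\Big)^k-n\Big(\frac h{1+h}\Big)^k+o(1).$$
These sums are real. There are at most $2n$ numbers $p_j$, and $|h/(s_0-p_j)|\le bh/(1+bh)$. For $r=y/(1+y)$ with $y>0$ we have $y-y^3\le r+r^2\le y$. Since $nh^3=1$ and $b=\frac12+Dh^2$, it follows that
$$\Sigma_1+\Sigma_2\le2D+1+o(1),\qquad\Sigma_3\le-\tfrac34+o(1),\qquad\Sigma_k\to0\quad(k\ge4).\tag{9}$$

Since $\operatorname{Re}\lambda_j\le1$, each $t=t_j$ satisfies $\varrho:=\sigma-|t|^2\ge0$, where $\sigma=\operatorname{Re}t$. Direct expansion gives
$$\operatorname{Re}(t+t^2)=\varrho+2\sigma^2\ge2|t|^4,\tag{10}$$
$$\operatorname{Re}(t^3+3t^4)=4\sigma^3-3\varrho|t|^2-24\sigma^2(\operatorname{Im}t)^2\ge-12|t|^2\operatorname{Re}(t+t^2).\tag{11}$$

By (9) and (10), $\sum|t_j|^4$ is bounded. Order the $t_j$ by decreasing modulus and pad with zeros, so that $|t_j|=O(j^{-1/4})$ uniformly. Along a subsequence, $t_j\to t_j^*$ for each $j$. Dominated convergence and (9) give $\sum_j(t_j^*)^k=0$ for all $k\ge5$.

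The meromorphic function $\sum_j(t_j^*)^5/(1-t_j^*\zeta)$ therefore vanishes identically. It would have a pole at $1/t_1^*$ if $t_1^*\ne0$. Hence $\max_j|t_j|\to0$. Summing (11) now gives $\Sigma_3+3\Sigma_4\ge-o(1)$, which contradicts (9). ∎

### 5.3. Construction of Tolerant Controllers

We first reduce the design to the *model plant*, which is (1) with $\Phi=0$ and $\Gamma=I$.

We may assume that $\Gamma$ in (1) is orthogonal. Indeed, Gram–Schmidt gives an invertible lower triangular $\Theta$ such that $\Theta\Gamma$ is orthogonal. The coordinates $\sum_{j\le i}\Theta_{ij}x_{j,\nu_j-\nu_i+k}$, for $1\le k\le\nu_i$, preserve the form (1) and replace $\Gamma$ by $\Theta\Gamma$.

Take a controller for the model plant, with closed-loop matrices $A(L)$. For $g\ge1$, let $\hat x_{i,j}=g^{\nu_i-j}x_{i,j}$, and apply to the true plant
$$\dot\xi=g(A_c\xi+B_c\hat x),\qquad v_c=g\Gamma^\top(K\hat x+C_c\xi).$$
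Since $\|x\|\le\|\hat x\|$, the state $\hat z=(\hat x,\xi)$ obeys
$$\dot{\hat z}=\big(gA(\Gamma L\Gamma^\top)+\Phi_g\big)\hat z,\qquad\|\Phi_g\|\le\|\Phi\|.\tag{12}$$
Conjugation by $\Gamma$ preserves both $I$ and the norm of $L$.

**Lemma 2.** *Suppose that, for each $i$, there is a real monic polynomial $\chi_i$ of degree $d_i$, divisible by $s^{\nu_i}$, such that*
$$\chi_i(s)\ne0\quad\text{and}\quad\Big|1-\frac{(s+\kappa)^{d_i}}{\chi_i(s)}\Big|<\frac1{\bar L}\qquad\text{for }\operatorname{Re}s\ge b.\tag{13}$$
*Then, for every $\kappa_1<\infty$, some controller of order $\sum d_i-n$ tolerates $(\kappa_1,\kappa)$.*

*Proof.* Write $\chi_i=s^{\nu_i}\psi_i$. Polynomial division gives $\chi_i-(s+\kappa)^{d_i}=k_i\psi_i+r_i$, with $\deg k_i<\nu_i$ and $\deg r_i<\deg\psi_i$. On the $i$th chain of the model plant, use
$$v_{c,i}=\big(k_i(s)+r_i(s)/\psi_i(s)\big)x_{i,1}.$$
The first term is a static state feedback. Realize the second in companion form, with $d_i-\nu_i$ states.

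Then $\Lambda=\operatorname{diag}(1-(s+\kappa)^{d_i}/\chi_i)$. The characteristic polynomial of $\mathcal F$ is $\prod\chi_i$, and all eigenvalues of $A(I)$ equal $-\kappa$.

Apply (F1) to $(\mathcal F-bI,\bar L\mathcal N,\mathcal K)$ to obtain $P_a\succ0$. For $\|L\|\le\bar L$ we have $2z^\top P_a\mathcal NL\mathcal Kz\le\bar L^2\|\mathcal N^\top P_az\|^2+\|\mathcal Kz\|^2$. Hence there is $\eta\in(0,b)$ such that
$$A(L)^\top P_a+P_aA(L)\preceq2(b-\eta)P_a\qquad\text{whenever }\|L\|\le\bar L.$$
Also choose $P_s\succ0$ with $A(I)^\top P_s+P_sA(I)\preceq-2\kappa(1-\eta)P_s$.

Along (12), let $V=\hat z^\top P_s\hat z$ when $L=I$, and $V=\hat z^\top P_a\hat z$ otherwise. A switch multiplies $V$ by at most some $\omega\geq1$, and $\Phi_g$ adds at most $c_1V$ to $\dot V$. Neither $\omega$ nor $c_1$ depends on $g$. Since $-b\kappa(1-\eta)+\kappa(b-\eta)=-\kappa^2\eta$, the constraints (3) give
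$$V(t)\le\omega^{N_0}e^{2gT_0}\exp\big((c_1+\kappa_1\ln\omega-2g\kappa^2\eta)t\big)V(0).$$
A large $g$, chosen independently of $\mathcal L,N_0,T_0$, makes the exponent negative. ∎

**Lower bound in Theorem 1.** Take $\chi_i=s^{\nu_i}$. For $\operatorname{Re}s\ge b$,
$$|1-(1+\kappa/s)^{\nu_i}|\le(1+\kappa/b)^{\nu_i}-1\le b^{-\nu_1}-1.$$
This is less than $1/\bar L$ whenever $\kappa$ is below the stated bound. ∎

For dynamic controllers we need polynomials of nearly minimal degree.

**Lemma 3.** *Let $\nu,d$ be positive integers and $\tau:=\max\{1,\nu\kappa\}^{1/3}$. If*
$$db\ge\nu+\tau\ln(8+8\bar L),$$
*then some real monic polynomial $\chi$ of degree $d$, divisible by $s^\nu$, satisfies (13).*

*Proof.* The map $\zeta=2/(s+\kappa)-1$ sends $\operatorname{Re}s\ge b$ into the closed unit disk. It sends $\infty$ to $-1$, and $0$ to $\zeta_0:=(1+b)/(1-b)>1$. Define
$$\varphi(\zeta)=\frac{\zeta_0\zeta-1}{\zeta_0-\zeta},\qquad\varphi^\nu=\sum_{j\ge0}c_j\zeta^j,\qquad J=\sum_{j>d}|c_j|.\tag{14}$$
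By Lemma 4 in the Appendix, $J<1/(2+2\bar L)$. On the unit circle $|\varphi|=1$, so $\varphi^{-\nu}=\sum c_j\zeta^{-j}$ there.

We use a contraction argument of the kind familiar from finite-section Wiener–Hopf equations [16]. Work with Laurent series on the unit circle whose coefficients are real and summable, with the $\ell^1$ norm of the coefficients. Let $[\cdot]_{>d}$ and $[\cdot]_{<0}$ retain the indicated powers of $\zeta$. Consider the equations
$$h_+=[\varphi^\nu(1+h_-)]_{>d},\qquad h_-=[\varphi^{-\nu}h_+]_{<0},$$
where $h_+$ has only powers above $d$ and $h_-$ has only negative powers. Only coefficients $c_j$ with $j>d$ contribute to either right-hand side. The equations therefore define a contraction with constant $J$. Its fixed point satisfies $\|h_+\|_1\le J(1+\|h_-\|_1)$ and $\|h_-\|_1\le J\|h_+\|_1$. Hence $\|h_+\|_1+\|h_-\|_1\le J/(1-J)$.

Set $Q=1+h_--\varphi^{-\nu}h_+$. By the second equation, $Q$ has no negative powers. So it extends analytically to the disk, where $|Q-1|\le J/(1-J)$.

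By the first equation, $\varphi^\nu Q=\varphi^\nu(1+h_-)-h_+$ has no powers above $d$. It has no negative powers either. It is therefore a polynomial of degree at most $d$, and it vanishes to order at least $\nu$ at $1/\zeta_0$. Dividing by $\varphi^\nu$ shows that $Q$ is a real polynomial of degree at most $d$, divisible by $(\zeta-\zeta_0)^\nu$.

Finally, let $\chi(s)=(s+\kappa)^dQ(\zeta(s))/Q(-1)$. This polynomial is monic of degree $d$, is divisible by $s^\nu$, and has no zeros in $\operatorname{Re}s\ge b$. On that half-plane,
$$\Big|1-\frac{(s+\kappa)^d}{\chi(s)}\Big|=\frac{|Q(\zeta)-Q(-1)|}{|Q(\zeta)|}\le\frac{2J}{1-2J}<\frac1{\bar L}.\qquad∎$$

**Lower bound in Theorem 2.** Let $\kappa$ equal the claimed lower bound, which we may assume is positive. Then $n\kappa\le nq/(n+q)\le\min\{n,q\}$. For $\tau_i=\max\{1,\nu_i\kappa\}^{1/3}$, concavity gives
$$\sum_i\tau_i\le m(1+n\kappa/m)^{1/3}\le R.$$
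Take $d_i=\lceil(\nu_i+\tau_i\ln(8+8\bar L))/b\rceil$. Since $m\le R$ and $\ln(8+8\bar L)\le3+\ln\bar L$,
$$b\sum_id_i\le n+(4+\ln\bar L)R=b(n+q).$$
Lemmas 2 and 3 give a controller of order at most $q$ that tolerates $(\kappa_1,\kappa)$. ∎

### 5.4. Analysis Without Dwell Time

**Lower bound in Theorem 3.** The system $\dot x_i=\sum_{j<i}x_j+v$, $1\le i\le n$, is controllable and has a nilpotent state matrix. It is therefore the model plant in other coordinates. With $v_c=-\sum x_i$ and $V=\|x\|^2$,
$$\dot V=-V+(1-2L)\Big(\sum_ix_i\Big)^2.$$
Thus $\dot V\le-V$ nominally, and $\dot V\le(-1+(1+2\bar L)n)V$ under attack. The average rate is at most $-1+\kappa(1+2\bar L)n$, which is negative for $\kappa$ below the stated bound. Since $V$ does not jump at switches, (12) with large $g$ gives tolerance of $(\infty,\kappa)$ for the true plant. ∎

**Upper bound in Theorem 3.** Use the notation of Section 5.1. Let $S=1/(1-\Lambda)$, $\delta_0=(1+\bar L)\kappa$, and $a_\delta=a(1-\delta)$ for $0\le\delta\le2$. By (5),
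$$\det(sI-A_0(1-\delta))=\det(sI-A_0(1))\,\big(1-\delta+\delta S(s)\big).\tag{15}$$
On $[0,\infty)$ the function $S$ is real and continuous. It vanishes at the eigenvalues of $F$ and tends to $1$ at infinity. So for $\delta>1$ it takes the value $1-1/\delta$ at a positive point, which means that $a_\delta>0$. Lemma 1(b) with $p=1$ then forces $\delta_0\le1$.

For $0\le\delta_1<\delta_0<\delta_2\le2$, Lemma 1(b) and a limit in $p$ give
$$\frac{a_{\delta_2}}{\delta_2-\delta_0}\le\frac{-a_{\delta_1}}{\delta_0-\delta_1}.$$
Let $k\in(0,\infty)$ be the supremum of the left-hand side over $\delta_2$. Then $a_\delta\le k(\delta-\delta_0)$ on all of $[0,2]$, where the case $\delta=\delta_0$ follows by continuity.

Define $\hat S(\zeta)=S(k(\zeta-\delta_0))$. It is analytic on $\operatorname{Re}\zeta>0$. By (15), for each $\delta\in(0,2]$,
$$\hat S\ \text{ omits }\ (-\infty,1-1/\delta]\ \text{ on }\operatorname{Re}\zeta>\delta.\tag{16}$$
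Taking $\delta=2$ gives $\hat S(2)\ge\frac12$. Taking $\delta=1$ shows that the $n$ zeros $\zeta_j$ of $\hat S$ that come from $F$ lie in $[\delta_0,1]$.

Consider a point $\zeta=2-2e^{i\psi}$ with $0<\psi<2\pi$. Set $\delta=\sin^2(\psi/2)$, so that $\operatorname{Re}\zeta=4\delta$. By (16), we may apply (F3) to $\hat S+1/\delta$ with $s_0=2$. This gives
$$|\hat S(\zeta)|\le\Big(\hat S(2)+\frac1\delta\Big)\Big(2+\frac4{3\delta}\Big)^2+\frac1\delta\le\frac{36\,\hat S(2)}{\delta^3}.$$

Apply Jensen's formula on $|\zeta-2|\le2$. It remains valid for a rational function with zeros or poles on the boundary. The mean of $-\ln\sin^2(\psi/2)$ is $\ln4$, so
$$\frac{n\delta_0}2\le\sum_{j=1}^n\ln\frac2{2-\zeta_j}\le\ln36+3\ln4<8.$$
Therefore $\kappa<16/((1+\bar L)n)$. ∎

### 5.5. Analysis of the Optimization Loop

**Proof of Corollary 1.** Time shifts of admissible attacks are admissible. So the transition matrix of (2) from time $r$ to time $t$ has norm at most $ce^{-\lambda(t-r)}$. Hence $\|z-\bar z\|\le W$, where $\dot W=-\lambda W+c\|\dot{\bar z}\|$ and $W(0)=c\|z(0)-\bar z(0)\|$.

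Let $V=f(u,w)-f(u_w^*,w)$. The quantities $\sqrt V$, $\|u-u_w^*\|$ and $\|\nabla_uf\|$ are comparable up to constants [1, Sec. 3.1]. Thus, for some $c_1$ independent of $\varepsilon$,
$$\dot V\le-2\varepsilon\mu V+c_1\sqrt V(\varepsilon W+\|\dot w\|),\qquad\dot W\le-\lambda W+c_1\big(\varepsilon\sqrt V+\varepsilon W+\|\dot w\|\big).$$
The function $U=V+W^2$ then satisfies
$$\dot U\le-2\varepsilon\mu V+3c_1\varepsilon\sqrt V\,W-2(\lambda-c_1\varepsilon)W^2+3c_1\sqrt U\|\dot w\|.$$
For small $\varepsilon$, the first three terms form a negative definite quadratic form in $(\sqrt V,W)$. Young's inequality gives $\dot U\le-c_2U+c_3\|\dot w\|^2$ with $c_2,c_3>0$, which proves the claim. ∎

## 6. Numerical Examples

The values below are evaluations of the preceding bounds.

### 6.1. The Synthetic System of [1]

The second-order plant of [1, Sec. 6.1.1] is controllable and its full state is measured. It is simulated there with attacks $L\in\{0,-0.1\}$ at time ratio $0.365$. Theorem 1 with $\bar L=0.1$ shows that static gains tolerate every ratio below $1-11^{-1/2}\approx0.698$, at any prescribed finite switching rate.

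### 6.2. Integrator Chains

Let $\bar L=1$, which allows sign reversal. For the double integrator, the static limit is $1-2^{-1/2}\approx0.293$. Now take $\chi=s^2(s+3\kappa)$. On $\operatorname{Re}s\ge b$,
$$\Big|1-\frac{(s+\kappa)^3}{\chi(s)}\Big|\le\frac{3\kappa^2/b+\kappa^3/b^2}{b+3\kappa},$$
which is less than $1$ when $\kappa<\frac12$. By the proof of Lemma 2, the lead compensator $v_c=-g^2\frac{3s+g}{s+3g}x_1$ tolerates any given $\kappa<\frac12$ and finite $\kappa_1$ once $g$ is large. One controller state thus outperforms every static gain.

For a chain of $100$ integrators, the theorems place $\kappa_q^\star$ as follows.

| Order $q$ | $\kappa_1<\infty$ | $\kappa_1=\infty$ |
|---|---|---|
| $0$ | $\approx0.0069$ | $[0.0033,\ 0.0070]$ |
| $100$ | $[0.40,\ 0.71]$ | $[0.0033,\ 0.08]$ |
| $900$ | $[0.88,\ 0.95]$ | $[0.0033,\ 0.08]$ |

## 7. Conclusions

We studied the best resilience that LTI state feedback can offer against persistent multiplicative attacks with arbitrary burst allowances. For single-input plants with real nonnegative spectrum and $\bar L\ge1$, the answer has three parts. Under a dwell-time constraint, the static limit is $1-(\bar L/(1+\bar L))^{1/n}$. Under the same constraint, $q$ controller states raise it asymptotically to $q/(n+q)$. Without that constraint, it stays of order $1/(n\bar L)$ for every $q$.

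The upper bounds do not cover nonlinear or time-varying controllers, controllers tuned to a known burst allowance, or plants with stable or oscillatory modes. These cases, and the sharp constant in Theorem 3, are left open.

## References

[1] F. Galarza-Jimenez, G. Bianchin, J. I. Poveda, E. Dall'Anese, Online optimization of LTI systems under persistent attacks: stability, tracking, and robustness, arXiv:2102.09356.

[2] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, Proc. IEEE CDC, 1999.

[3] G. Zhai, B. Hu, K. Yasuda, A. N. Michel, Stability analysis of switched systems with stable and unstable subsystems: an average dwell time approach, Int. J. Syst. Sci. 32 (2001).

[4] D. Cheng, L. Guo, Y. Lin, Y. Wang, Stabilization of switched linear systems, IEEE Trans. Autom. Control 50 (2005).

[5] C. De Persis, P. Tesi, Input-to-state stabilizing control under denial-of-service, IEEE Trans. Autom. Control 60 (2015).

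[6] S. Feng, P. Tesi, Resilient control under denial-of-service: robust design, Automatica 79 (2017).

[7] Y. Chitour, M. Sigalotti, On the stabilization of persistently excited linear systems, SIAM J. Control Optim. 48 (2010).

[8] A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, Int. J. Control 32 (1980).

[9] P. P. Khargonekar, A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, IEEE Trans. Autom. Control 30 (1985).

[10] A. Eslami, J. Yu, Stable but unsafe: agent-driven cyber-physical systems under gain manipulation attacks, arXiv:2606.07803.

[11] O. Szehr, R. Zarouf, $l_p$-norms of Fourier coefficients of powers of a Blaschke factor, J. Anal. Math. 140 (2020).

[12] A. Borichev, K. Fouchet, R. Zarouf, On the Fourier coefficients of powers of a Blaschke factor and strongly annular functions, arXiv:2107.00405.

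[13] K. Zhou, J. C. Doyle, K. Glover, Robust and Optimal Control, Prentice Hall, 1996.

[14] D. G. Luenberger, Canonical forms for linear multivariable systems, IEEE Trans. Autom. Control 12 (1967).

[15] D.-J. Feng, Lyapunov exponents for products of matrices and multifractal analysis. Part II: general matrices, Israel J. Math. 170 (2009).

[16] G. Baxter, A norm inequality for a "finite-section" Wiener–Hopf equation, Illinois J. Math. 7 (1963).

## Appendix

**Lemma 4.** *Let $J$ be as in (14), and let $\tau=\max\{1,\nu\kappa\}^{1/3}$. If $\Delta:=db-\nu\ge0$, then $J<4e^{-\Delta/\tau}$.*

*Proof.* Put $y=1/(2\tau)\le\frac12$ and $\rho=(1+by)/(1-by)\in(1,\zeta_0)$. The map $\varphi$ sends the circle $|\zeta|=\rho$ bijectively onto the circle with diameter $[-r_-,r_+]$, where
$$r_+=\frac{1+y}{1-y},\qquad r_-=\frac{1+b^2y}{1-b^2y}.$$
This image circle has radius at most $r_+$. At central angle $\psi$ on it, $|\varphi|^2=r_+^2(1-\gamma\sin^2(\psi/2))$, where
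$$\gamma=1-\frac{r_-^2}{r_+^2}\ge1-\frac{r_-}{r_+}=\frac{2y(1-b^2)}{(1-b^2y)(1+y)}\ge\frac{2\kappa}{3\tau}.$$

Cauchy's formula for the derivative of $\varphi^\nu$ gives
$$j|c_j|\rho^j\le\frac\nu{2\pi}\oint|\varphi|^{\nu-1}|d\varphi|\le\nu r_+^\nu\,\mathcal I,\qquad\mathcal I:=\frac1{2\pi}\int_{-\pi}^\pi\Big(1-\gamma\sin^2\frac\psi2\Big)^{(\nu-1)/2}d\psi.$$
Sum over $j>d$, and use $d(\rho-1)\ge2dby\ge\nu/\tau$. This yields
$$J\le\tau\,\mathcal I\,r_+^\nu\rho^{-d}.\tag{17}$$

If $\tau=1$, then $\tau\mathcal I\le1$. Otherwise $\nu\kappa=\tau^3$, so $\nu\gamma\ge\frac23\tau^2$. For $t\in[0,1]$ we have $(1-t)^{(\nu-1)/2}\le e^{1/2}e^{-\nu t/2}$, and for $|\psi|\le\pi$ we have $\sin^2(\psi/2)\ge\psi^2/\pi^2$. A Gaussian integral then gives $\mathcal I\le\sqrt{e\pi/(2\nu\gamma)}$. In both cases, $\tau\mathcal I\le\sqrt{3e\pi/4}<2.6$.

Finally, since $d=(\nu+\Delta)/b$,
$$\begin{aligned}\ln(r_+^\nu\rho^{-d})&=2\nu\int_0^y\frac{(1-b^2)t^2\,dt}{(1-t^2)(1-b^2t^2)}-\frac{2\Delta}b\operatorname{artanh}(by)\\&\le\frac{64}{27}\nu\kappa y^3-2\Delta y\le\frac8{27}-\frac\Delta\tau.\end{aligned}$$
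Since $2.6\,e^{8/27}<4$, the claim follows from (17). ∎
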